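# The information that calcium imaging retains about noise correlations, across firing rates, decay times and noise levels

Claude

*Autonomous unpublished manuscript*

**Abstract** Calcium imaging is widely used to measure noise correlations, but it has not been known how much information about them survives imaging. We determine this in the Bernoulli–logistic model of Rupasinghe et al. (2021). We assume a bounded stimulus drive, a latent covariance with bounded variances and eigenvalues bounded below, and trials that are long relative to the calcium and latent time scales. The Fisher information about a pairwise correlation then follows an explicit law, up to constant factors that do not depend on firing rates, decay times, noise levels, the latent time scale or the population size. A two-stage method attains the law by transforming each trace separately and computing an ordinary noise covariance. Given the imaging parameters and approximate firing rates, it detects correlations at the optimal rate. Given also the single-neuron parameters, it estimates them at the minimax rate.

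## Introduction

Noise correlations describe the trial-to-trial variability that neurons share. Two-photon imaging gives access to them in large populations, but only through slow and noisy fluorescence traces. This raises two questions. How much longer must one record than if the spikes were visible? And is anything lost by processing each neuron separately before computing correlations?

Rupasinghe et al. (2021) argued for direct inference from a joint model of all traces. In their simulations it outperformed both Pearson correlation of fluorescence and deconvolution followed by correlation. Their theorem bounds the bias and variance of maximum likelihood. It requires long windows of constant latent activity, retains error terms of the order of the observation noise variance, and has no matching lower bound. Both questions therefore remained open.

Related limits are known for detecting and timing one spike (Wilt et al., 2013) and for resolving two (Soltanian-Zadeh et al., 2018). The effect of imaging quality on network inference has been studied by simulation (Mishchenko et al., 2011; Lütcke et al., 2013), and Ganmor et al. (2016) proposed estimating firing rates without deconvolution. The closest mathematical result that we know is the detection boundary of Zhao et al. (2017) for dependence between two sparse sequences, which builds on Donoho and Jin (2004). It determines exponents for observations without temporal memory. It does not cover overlapping transients or uncertain spike times.

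Here we answer both questions up to constant factors, under the three assumptions stated below. We provide (1) matching nonasymptotic bounds on the information about a correlation, for two neurons with arbitrarily different rates and imaging quality, (2) a two-stage statistic that attains these bounds, and (3) the resulting phase diagram for the efficiency of imaging relative to electrophysiology.

## Results

We first give the model, then the two theorems and their implications. The estimator is specified in Materials and methods, and the proofs are in the appendices.

### Noise correlations and the forward model

We observe $N$ neurons in $L$ independent trials of $T$ frames. Each trial is divided into windows $v$ of $W$ frames. The latent vectors $\mathbf x_v\sim\mathcal N(0,\Sigma)$ are independent across windows and trials. For neuron $j$ and frame $t\in v$,

$$
\lambda^{j}_t=\phi(\mu^j_v+x^j_v),\quad n^j_t\sim\mathrm{Bernoulli}(\lambda^j_t),\quad z^j_t=\alpha_jz^j_{t-1}+n^j_t,\quad y^j_t=z^j_t+\sigma_jw^j_t .
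$$

Here $\phi(a)=e^a/(1+e^a)$, $z^j_0=0$, $0\le\alpha_j<1$ and $\sigma_j>0$. The spikes are independent given the latent vectors, and the $w^j_t$ are independent standard normal variables. Fluorescence is measured in units of the single-spike amplitude.

The drive $\mu^j_v$ combines the baseline and the stimulus response, and is the same in every trial. The case $W=1$ is the main model of Rupasinghe et al. with observation noise independent across neurons. General $W$ is the setting of their theorem. Our target is the noise correlation $\rho=\Sigma_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}}$ of a pair $i\ne j$.

Fix $K\ge2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend **only on $K$**, and $c,C$ denote such constants.

**Assumption (1).** $\Sigma\succeq K^{-1}\mathbf I$, and all diagonal entries of $\Sigma$ are at most $K$. The largest eigenvalue may grow with $N$.

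**Assumption (2).** Each neuron has a nominal spike probability $p_j\in(0,1/2]$ with $|\mu^j_v-\log p_j|\le K$ for all $v$. The drive is otherwise arbitrary.

**Assumption (3).** Both neurons of the pair satisfy $T\ge C_0\{W+\tau_j\log(1/p_j)\}$, where $\tau_j=1/(1-\alpha_j)$ and $C_0=C_0(K)$ is sufficiently large.

### Fidelity and resolution of a neuron

Dropping the neuron index, define

$$
D=\frac1{\sigma^2(1-\alpha^2)},\qquad \ell=\max(1,\tau/D),\qquad \nu=p\ell,\qquad q=\mathbb E\,\phi\big(\log\nu+D/2+\sqrt D\,Z\big),
$$

where $Z$ is standard normal. The quantity $D$ is the squared discriminability $d'^2$ of an isolated spike. When $D\ge1$, one can read $\ell$ as its timing uncertainty, $\nu$ as the expected number of spikes in that interval, and $q$ as the typical confidence assigned to a true spike.

Call a neuron *sparse* if $D\ge1$ and $\nu\le1$, and *diffuse* otherwise. Put $V^\circ=p^2W+p+1/(D\tau)$ and

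$$
(V,B)=\begin{cases}\big(p^2W+p/q,\ \ \max(W,\ell)\big)&\text{sparse},\\[2pt] \big(V^\circ,\ \ \max(W,\sqrt{\tau/(DV^\circ)})\big)&\text{diffuse},\end{cases}\qquad Q=\frac{p^2W}{V}.
$$

We call $Q$ the *fidelity* and $B$ the *resolution* of the neuron. In both cases $B\le\max(W,\tau)$.

### Theoretical analysis of the information limit

**Theorem 1 (Information law).** Let $I_{ij}$ be the Fisher information about $\rho$ in the traces of all $N$ neurons, with all other parameters held fixed. Under Assumptions (1–3),

$$
\boxed{\,I_{ij}\ \asymp\ J_{ij}:=TL\,\frac{Q_iQ_j}{\max(B_i,B_j)}\,}
$$

Algorithm 1 below defines a statistic $S$. It transforms the two traces separately, bins them, and takes their covariance across trials. It uses only $W$, $K$ and the two neurons' values of $(\alpha,\sigma,p)$.

**Theorem 2 (Two stages suffice).** Suppose that Assumptions (1–3) hold and $L\ge2$.

(a) $\operatorname{Var}S\lesssim1/J_{ij}$. With the drives and latent variances fixed, $\psi(\rho)=\mathbb ES$ satisfies $\psi(0)=0$ and $\psi'\asymp1$ on $(-1,1)$.

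(b) Suppose that the drives and latent variances of the two neurons are known. Clip $S$ to $[\psi(-1),\psi(1)]$ and set $\hat\rho=\psi^{-1}(S)$. Then

$$\mathbb E(\hat\rho-\rho)^2\lesssim\min(1,1/J_{ij}).$$

If $\psi$ is instead computed from drives and variances that obey the bounds of Assumptions (1–2) and are each within $\delta$ of the truth, the bound increases by $C\delta^2\rho^2$.

(c) Let $\Sigma_{ij}$ range within $1/(2K)$ of any admissible value, with everything else known. Every estimator based on all $N$ traces has worst-case mean squared error $\gtrsim\min(1,1/J_{ij})$ for $\rho$. No test separates two values of $\rho$ in this range that differ by less than $cJ_{ij}^{-1/2}$ with both error probabilities below $1/4$.

*Proof.* Appendix 1 proves $I_{ij}\lesssim J_{ij}$. Appendix 2 proves the remaining claims. ∎

#### Remark 1: The cost of imaging

Letting $\sigma\to0$ gives the information in the spikes themselves, with $V=p^2W+p$ and $B=W$. The efficiency of imaging relative to electrophysiology is therefore of order

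$$
\frac{p_i^2W+p_i}{V_i}\cdot\frac{p_j^2W+p_j}{V_j}\cdot\frac{W}{\max(B_i,B_j)}.
$$

Its reciprocal is the factor by which the number of trials must grow.

**Table 1.** Efficiency for two identical neurons with $W=1$. The five regimes cover all values of $(p,\tau,D)$.

| Regime | Conditions | Efficiency, up to constants |
|---|---|---|
| Resolved | $D\ge\max\{\tau,\,2\log(1/p)\}$ | $1$ |
| Timing-limited | sparse, $2\log(1/\nu)\le D\le\tau$ | $D/\tau$ |
| Detection-limited | sparse, $D\le2\log(1/\nu)$ | $q^2/\ell$ |
| Crowded | $p\tau\ge\max(D,1/D)$ | $\sqrt{pD/\tau}$ |
| Faint | $D\le1$, $p\tau\le1/D$ | $p^2D^2\tau$ |

#### Remark 2: Spike detectability is neither sufficient nor necessary

In the timing-limited regime, $d'$ can be arbitrarily large while the efficiency is arbitrarily small. Conversely, suppose that $D<1$, $W\ge\tau$ and $p^2WD\tau\ge1$. The efficiency is then of order one, however small $d'$ is.

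Since $D/\tau\asymp\sigma^{-2}$, the timing-limited and crowded efficiencies are of order $\sigma^{-2}$ and $\sqrt p/\sigma$. Within these two regimes, the decay time does not matter at a fixed per-frame noise level.

#### Remark 3: No leakage from the stimulus

By Theorem 2(a), an uncorrelated pair has $\mathbb ES=0$ exactly, however similar the two stimulus responses are. Chebyshev's inequality shows that thresholding $S$ detects a correlation and its sign, with error probabilities below $0.1$, once $|\rho|\ge CJ_{ij}^{-1/2}$. This matches Theorem 2(c). It requires neither the drives nor the latent variances, and it holds with only two trials.

#### Remark 4: Raw fluorescence and hard decisions can both lose unbounded factors

Take identical neurons with constant drive, $\alpha=0$, $W=1$ and $D=2r\log(1/p)$, where $0<r<1/3$ and $p\to0$. A Gaussian change of measure gives $q\asymp pe^D=p^{1-2r}$, so $J_{ij}\asymp TLp^{4-4r}$.

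Consider the covariance of framewise transforms $f(y_t)$. At $\rho=0$, its squared slope in $\rho$ divided by its variance is of order

$$TLp^4\,(\mathbb E_1f-\mathbb E_0f)^4/(\operatorname{Var}f)^2,$$

where the subscript gives the value of $n_t$. For $f(y)=y$, this is $p^{4r+o(1)}J_{ij}$.

For the maximum a posteriori spike decision, $\mathbb E_1f=p^{(1-r)^2/(4r)+o(1)}$ and $\operatorname{Var}f\gtrsim p\,\mathbb E_1f$. The ratio is then at most $p^{(1-3r)^2/(2r)+o(1)}J_{ij}$. Both methods lose a power of $p$.

## Discussion

Two numbers per neuron determine, up to constants, how well any pairwise noise correlation can be measured. The fidelities multiply, and the poorer of the two resolutions sets the effective number of samples.

Remark 4 supports the criticism by Rupasinghe et al. of raw Pearson correlation and hard deconvolution. Theorem 2 shows that the loss comes from the choice of transformation. With a suitable transformation and calibrated single-neuron parameters, joint inference from an arbitrarily large population improves on a two-stage method by at most a constant factor.

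The results have several limits. The constants are not optimized, and constant-factor gains can matter in practice. The lower bound lets one entry of $\Sigma$ vary freely, so it does not exclude gains from structural assumptions that tie entries together. Estimating the magnitude of $\rho$ requires the calibration in Theorem 2(b). Finally, we do not treat signal correlations, finite rise times, indicator saturation, or observation noise shared between neurons.

## Materials and methods

### Overview of the proposed estimation method

The first stage starts from $u_t=y_t-\alpha y_{t-1}=n_t+\sigma(w_t-\alpha w_{t-1})$. For a diffuse neuron, local averaging suffices. For a very sparse neuron, we multiply a soft spike detector by a gate that requires evidence for the spike at every scale down to $\ell$. The gate preserves timing and keeps the output nondecreasing in every spike.

For integers $m\ge1$, and with $0^0=1$, define

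$$
\kappa_m(k)=\frac{\alpha^{|k|}-\alpha^{2m-|k|}}{1-\alpha^{2m}}\mathbf 1\{|k|<m\},\qquad X^m_t=\sum_k\kappa_m(k)u_{t+k},\qquad D_m=D\,\frac{1-\alpha^{2m}}{1+\alpha^{2m}} .
$$

**Algorithm 1.** Fix sufficiently large constants $D_*$ and $C_1$, depending on $K$.

*Stage 1, separately for each neuron and trial.*

1. **Linear branch.** If $D\le D_*$ or $\nu\ge e^{-D_*/2}$, put $R=\lceil\sqrt{\tau/(DV^\circ)}\rceil$. Let $F_t$ be the average of $u_s$ over $|s-t|<R$. This branch includes every diffuse neuron.

2. **Nonlinear branch.** Otherwise, first check whether $D>16\log(1/\nu)$. If so, put $D'=2\log(1/\nu)$ and $\tau'=\max(1,8\tau D'/D)$. Add independent Gaussian noise to $u$ so that its law has parameters $(D',\tau')$, and recompute $\alpha,\sigma,\ell,\nu,q$ from these values. Appendix 2 shows that this is possible. In either case, put $R=\lceil\tau D\rceil$ and

$$
F_t=\frac{H_t}{q\ell},\qquad H_t=\phi\big(\log\nu+D_R(X^R_t-\tfrac12)\big)\,\mathbf 1\{X^m_t\ge\tfrac12\text{ for all }\ell\le m\le R\}.
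$$

3. Set $F_t=0$ unless $R<t\le T-R$.

*Stage 2.* Divide each trial into bins of $\bar B=\lceil C_1\max(B_i,B_j)\rceil$ frames, the last possibly shorter. Let $Y^j_{kl}$ be the sum of $F^j_t$ over bin $k$ of trial $l$, and let $\bar Y^j_k$ be its average over trials. Return

$$
S=\frac1{TWp_ip_j(L-1)}\sum_{k,l}(Y^i_{kl}-\bar Y^i_k)(Y^j_{kl}-\bar Y^j_k).
$$

### Preliminary facts

Write $\|\cdot\|_k$ for the $L^k$ norm and $o_t=\lambda_t/(1-\lambda_t)$ for the spiking odds. By Assumptions (1–2), the variables $\lambda_t/p$, $o_t/p$, $1-\lambda_t$ and their reciprocals have bounded moments of every fixed order. We use this together with Hölder's inequality without further comment.

Since $\frac12\min(1,e^a)\le\phi(a)\le\min(1,e^a)$,

$$
\tfrac14\min(1,\nu e^{D/2})\le q\le\min(1,\nu e^D).\tag{1}
$$

Also $0\le(\log\phi)'\le1$. Increasing $D$ by $h\le1$ adds an independent $\mathcal N(h/2,h)$ variable inside $\phi$, and so changes $q$ by a bounded factor.

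Define

$$
A(z)=\phi(\log\nu+D/2+\sqrt Dz),\qquad g(z)=\nu^{-1}\phi(\log\nu-D/2+\sqrt Dz).
$$

The bound $g(z)\le e^{\sqrt Dz-D/2}$ and a Gaussian shift give

$$
\mathbb EA(Z)=q,\qquad \mathbb Eg(Z)\le1,\qquad \mathbb Eg(Z)^2\le q/\nu.\tag{2}
$$

We use the following published results.

- **Price (1958).** For smooth $f$ with bounded derivatives, $\partial_{\Sigma_{ij}}\mathbb Ef(\mathbf x)=\sum_v\mathbb E\,\partial_{x^i_v}\partial_{x^j_v}f(\mathbf x)$.

- **Hypercontractivity (Nelson, 1973).** If $Z,Z'$ are jointly standard normal with absolute correlation $r$, then $\mathbb E|f(Z)f(Z')|\le\|f(Z)\|_{1+r}^2$. Suppose further that $f\ge0$, $\mathbb Ef\le1$ and $\mathbb Ef^2\le M$, with $M\ge1$. Hölder's inequality gives $\mathbb Ef^{1+r}\le M^r$, and hence

$$\mathbb Ef(Z)f(Z')\le M^{2r/(1+r)}\le M\cdot M^{-(1-r)/2}.\tag{3}$$

- **Gaussian Poincaré inequality (Pisier, 1986).** For a Gaussian vector with covariance $\preceq C\mathbf I$, we have $\|f-\mathbb Ef\|_k\lesssim\big\||\nabla f|\big\|_k$ for $k=2,4$.

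- **Harris (1960).** Bounded nondecreasing functions of independent variables have nonnegative covariance.

- **Van Trees inequality (Gill and Levit, 1995).** On a parameter interval of length $2h$ where the Fisher information is at most $I$, the minimax squared error is at least $(I+\pi^2/h^2)^{-1}$.

The law of the traces is a finite Gaussian mixture with smooth positive weights, so the information inequalities apply.

## Appendix 1

### Proof of the upper bound in Theorem 1

Information adds over trials, so take $L=1$. Since $\Sigma_{ii},\Sigma_{jj}\asymp1$, we may use $\Sigma_{ij}$ as the parameter. Put $\xi^j_v=\sum_{t\in v}(n^j_t-\lambda^j_t)$. Price's formula, applied to $\mathbb P(\mathbf n\mid\mathbf x)$, shows that the score is $\mathbb E[\sum_v\xi^i_v\xi^j_v\mid\mathbf y]$.

We enlarge the conditioning in two ways.

First, write $\mathbf x=\mathbf x'+\varsigma\varepsilon$, where $\varsigma=(2K)^{-1/2}$ and $\varepsilon$ has independent standard normal entries, independent of $\mathbf x'$. We reveal $\mathbf x'$.

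Second, we continue every trace beyond frame $T$ with no further spikes. For each neuron this gives

$$y/\sigma=\sum_{t\le T}n_th_t+w,\qquad \langle h_t,h_s\rangle=D\alpha^{|t-s|}.$$

Given $\mathbf x'$, the neurons are independent. Let $e^j_v=\mathbb E[\xi^j_v\mid\mathbf x',y^j]$, which is centered given $\mathbf x'$, and let $\Gamma^j=\operatorname{Cov}(e^j\mid\mathbf x')$. Jensen's inequality gives

$$
I_{ij}\lesssim\mathbb E\Big(\sum_ve^i_ve^j_v\Big)^2=\mathbb E\operatorname{tr}(\Gamma^i\Gamma^j).\tag{4}
$$

**Lemma 1.** For each neuron of the pair:

(a) $\Gamma\preceq\tilde\Gamma$ for a random matrix satisfying $\max_v\sum_{v'}\|\tilde\Gamma_{vv'}\|_2\lesssim Q$.

(b) $\max_v\|\Gamma_{vv}\|_2\lesssim QW/B$.

Since $\Gamma^i\succeq0$, part (b) also bounds its off-diagonal entries. The right side of (4) is therefore at most

$$\mathbb E\operatorname{tr}(\Gamma^i\tilde\Gamma^j)\lesssim\frac TW\cdot\frac{Q_iW}{B_i}\cdot Q_j.$$

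Labeling the neurons so that $B_i\ge B_j$ proves $I_{ij}\lesssim J_{ij}$. It remains to prove the lemma.

### Adding and moving a spike

Consider one neuron. Conditioning on $x$ will mean conditioning on both $\mathbf x'$ and $\varepsilon$. Write $U\equiv U'$ if $\mathbb E[U-U'\mid x,y]=0$, and put $\Lambda_h=\exp(\langle h,w\rangle-|h|^2/2)$. For bounded $f$ and $s\ne t$,

$$
n_tf(w)\equiv o_t(1-n_t)\Lambda_{h_t}f(w-h_t),\tag{5}
$$

$$
n_t(1-n_s)f(w)\equiv\frac{o_t}{o_s}n_s(1-n_t)\Lambda_{h_t-h_s}f(w-h_t+h_s).\tag{6}
$$

To check these, pair the spike configurations that differ by adding a spike at $t$, or by moving one from $s$ to $t$. The displayed factors are the ratios of their posterior weights. These are discrete forms of the identities of Nguyen and Zessin (1979).

Put $Z_t=\langle h_t,w\rangle/\sqrt D$. Taking $f=1$ and $f=1-A(Z_t)$ in (5) gives, respectively,

$$
n_t-\lambda_t\equiv\lambda_t(1-n_t)(\Lambda_{h_t}-1),\tag{7}
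$$

$$
n_t\equiv n_tA(Z_t)+o_t(1-n_t)g(Z_t).\tag{8}
$$

Finally, let $f(\varepsilon)$ be smooth, with $f$ and its gradient of at most exponential growth. Integration by parts in $\varepsilon_v$ gives

$$
\mathbb E[\xi_vf\mid\mathbf x',y]=\varsigma^{-1}\mathbb E[\varepsilon_vf-\partial_{\varepsilon_v}f\mid\mathbf x',y].\tag{9}
$$

### Proof of Lemma 1(a)

Write $V=p^2W+V_0$, so that $Q\asymp\min(1,p^2W/V_0)$. Equation (9) with $f=1$ gives $\Gamma\preceq\varsigma^{-2}\mathbf I$.

If $U_t\equiv n_t-\lambda_t$, then $\Gamma$ is also dominated by the covariance of $(\sum_{t\in v}U_t)_v$ given $\mathbf x'$. Since $\mathbb E[U_t\mid x]=0$, it suffices to find such variables with

$$
\max_t\sum_s\|\operatorname{Cov}(U_t,U_s\mid x)\|_2\lesssim p^2/V_0.\tag{10}
$$

The choice $U_t=n_t-\lambda_t$ gives a bound of order $p$. This settles sparse neurons with $q\ge1/4$. It also settles diffuse neurons with $D\ge1$, for which $p>D/\tau\ge1/(D\tau)$.

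For $D<1$, use (7). The covariances lie between $0$ and $\lambda_t\lambda_s(e^{D\alpha^{|t-s|}}-1)$, so their norms sum to $\lesssim p^2D\tau$. Since $\min(p,p^2D\tau)\asymp p^2/V_0$, the better of the two choices proves (10).

The remaining case is a sparse neuron with $q<1/4$. By (1), $\nu e^{D/2}<1$ and $M:=4q/\nu\ge e^{D/2}$. In particular, $p\tau\le\nu D\le1$.

Let $U_t$ be the right side of (8) minus $\lambda_t$. By (2), its conditional variance is at most $\lambda_tq+o_t^2M$. For $s\ne t$,

$$\operatorname{Cov}(U_t,U_s\mid x)=\lambda_t\lambda_s\,c_r(A+g),\qquad r=\alpha^{|t-s|},$$

where $c_r(f)=\operatorname{Cov}(f(Z),f(Z'))$ at correlation $r$.

The Hermite expansion shows that $c_r$ is a nonnegative quadratic form and that $c_r(f)/r$ is nondecreasing in $r$. Thus $c_r(A+g)\le2c_r(A)+2c_r(g)$ and $c_r(A)\le rq$. By (3),

$$c_r(g)\le Me^{-D(1-r)/4}\quad(r\ge\tfrac12),\qquad c_r(g)\le2rMe^{-D/8}\quad(r\le\tfrac12).$$

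When $\alpha^k\ge1/2$, we have $1-\alpha^k\ge k/(2\tau)$. Hence

$$\sum_{k\ge1}c_{\alpha^k}(g)\lesssim M(\tau/D+\tau e^{-D/8})\lesssim M\ell.$$

The sum in (10) is therefore $\lesssim pq+p^2(q\tau+M\ell)\lesssim pq=p^2/V_0$. ∎

### Proof of Lemma 1(b)

If $B\le2W$, part (a) suffices. Assume $B>2W$.

**Sparse neurons.** Here $B=\ell=\tau/D$, $pW\le1$ and $Q\asymp pWq$. It suffices to show that $n_t$ is equivalent to a variable whose second moment given $x$ has $L^2$ norm $\lesssim pq/\ell$. Summing over a window then gives $\|\Gamma_{vv}\|_2\lesssim W^2pq/\ell\asymp QW/B$.

By (2), the second term of (8) has conditional second moment at most $o_t^2q/\nu$, which is of the required size.

For the first term, take any frame $s$ with $0<|s-t|\le\ell$. Put $d=\sqrt D(1-\alpha^{|t-s|})$, so that $\sqrt Dd\le1$ and $|h_t-h_s|^2\le2$. By (6),

$$
n_tA(Z_t)\equiv n_s\Big[n_tA(Z_t)+\frac{o_t}{o_s}(1-n_t)\Lambda_{h_t-h_s}A(Z_t-d)\Big].
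$$

The right side is nonnegative and at most $n_s(1+o_t/o_s)\Omega_s$, where $\Omega_s=A(Z_t)+\Lambda_{h_t-h_s}A(Z_t-d)$. The variable $\Omega_s$ is independent of $(x,n)$. It satisfies $\mathbb E\Omega_s^2\lesssim q$, because

$$\mathbb E\big[\Lambda_{h_t-h_s}^2A(Z_t-d)^2\big]=e^{|h_t-h_s|^2}\,\mathbb EA(Z_t+d)^2\le e^3q.$$

Average over all these frames $s$, of which there are $\asymp\ell$. The conditional second moment of the average has $L^2$ norm $\lesssim q(p^2+p/\ell)\lesssim pq/\ell$, as required.

**Diffuse neurons.** Put $\chi=DB/\tau=1/(VB)$. The desired bound is $p^2W^2\chi$. We have $\chi^2=D/(\tau V)\le1$: use $V\ge1/(D\tau)$ if $D<1$, and $V\ge p>D/\tau$ otherwise.

If $D<1$ and $V\le2/(D\tau)$, then $\chi\gtrsim D$. Equation (7) gives the sufficient bound $p^2W^2D$.

In every other case, $V\lesssim p^2W+p$. Moreover, $pB\gtrsim1$. This follows from $B>W$ if $pW\ge1$, and from $pB\gtrsim VB=1/\chi$ otherwise.

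Write $\bar n_t=n_t-\lambda_t$. Expanding (6) with $f=1$ in $\bar n_t$ and $\bar n_s$ yields

$$
\bar n_t\equiv a\,\bar n_s+a'\,\bar n_t\bar n_s+\frac{\lambda_t}{\lambda_s}n_s(1-n_t)(\Lambda_{h_t-h_s}-1),
$$

$$
a=\frac{\lambda_t(1-\lambda_t)}{\lambda_s(1-\lambda_s)},\qquad a'=\Big(1-\frac{o_t}{o_s}\Big)\frac{1-\lambda_t}{1-\lambda_s}.
$$

The coefficients have bounded moments and depend only on the windows containing $t$ and $s$. Sum over $t\in v$, and average over all frames $s$ in the $m=\lceil B/W\rceil$ nearest windows $v'\ne v$. This gives

$$
\xi_v\equiv\frac1m\sum_{v'}a_{v'}\xi_{v'}+\frac{\xi_v}{mW}\sum_{v'}a'_{v'}\xi_{v'}+\mathcal R .
$$

We bound the $L^2$ norm of the conditional second moment of each term.

- *The remainder.* Here $|h_t-h_s|^2\lesssim\chi\le1$, so $\mathbb E(\Lambda_{h_t-h_s}-1)^2\lesssim\chi$. Independence of $n$ and $w$ gives the bound $W^2\chi(p^2+p/B)\lesssim p^2W^2\chi$.

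- *The middle term.* The $\xi$'s are centered and independent given $x$. The bound is $p^2/m\lesssim p^2W^2\chi$, since $V\lesssim W$.

- *The first term, if $pW<1$.* The same independence gives $pW/m\lesssim p^2W^2\chi$, since $V\lesssim p$.

- *The first term, if $pW\ge1$.* By (9), we may replace it by $(\varsigma m)^{-1}\sum_{v'}(\varepsilon_{v'}a_{v'}-\partial_{\varepsilon_{v'}}a_{v'})$ without changing $e_v$. Given $(\mathbf x',\varepsilon_v)$, the summands are centered and independent, and $|\partial_{\varepsilon_{v'}}a_{v'}|\le\varsigma a_{v'}$. The bound is $1/m\lesssim p^2W^2\chi$, since $V\lesssim p^2W$.

Conditional Jensen's inequality completes the proof. ∎

## Appendix 2

### Properties of the first stage

Let

$$G_{ts}(x)=\mathbb E[F_t\mid x,n_s=1]-\mathbb E[F_t\mid x,n_s=0]$$

be the mean response of $F_t$ to a spike at frame $s$.

**Lemma 2.** For each neuron of the pair, $R\lesssim\tau\log(1/p)$, and the following hold.

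(a) $G_{ts}\ge0$, and all row and column sums of $(\|G_{ts}\|_8)$ are $\lesssim1$.

(b) There are an integer $1\le b\lesssim B$ and variables $\Pi_t(x)\in[0,1]$ with $\mathbb E\Pi_t\ge3/4$ such that $G_{ts}\gtrsim\Pi_t/b$ whenever $|t-s|<b$ and $R<t\le T-R$.

(c) $\max_t\sum_s\|\operatorname{Cov}(F_t,F_s\mid x)\|_2\lesssim V$.

#### Proof for the linear branch

Take $b=R$ and $\Pi_t=1$. Then $G_{ts}=1/(2R-1)$ on the averaging interval and is zero elsewhere. Also $R\le\lceil\tau\rceil$.

The spikes contribute $\lesssim p$ to the sum in (c). The coefficients of $\sigma w$ in $F_t$ have absolute sum $\lesssim1/R+1/\tau$. Since $\sigma^2\le\tau/D$, the noise contributes $\lesssim(\tau/D)(R^{-2}+\tau^{-2})\le2V^\circ$. This proves the lemma for diffuse neurons.

For sparse neurons in this branch, we must check that $V^\circ\lesssim V$ and $R\lesssim\ell$.

- If $D\le D_*$, then (1) gives $p/q\gtrsim1/\ell\ge1/(D\tau)$, and $R\lesssim\tau\lesssim\ell$.
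- If $\nu\ge e^{-D_*/2}$, then $1/(D\tau)\le1/\ell\lesssim p$, and $R\le\lceil\sqrt{\ell/p}\,\rceil\lesssim\ell$.

#### Proof for the nonlinear branch

**Step 1: Reduction to moderate $D$.** Suppose that $D>16\log(1/\nu)$. Then $\tau'\le\tau$, so $\alpha'\le\alpha$ and

$$|1-\alpha e^{\mathrm i\omega}|\le|1-\alpha'e^{\mathrm i\omega}|+(1-\alpha')\le2|1-\alpha'e^{\mathrm i\omega}|.$$

Moreover, $\sigma'^2\ge\tau'/(2D')\ge4\tau/D\ge4\sigma^2$. The new noise spectrum therefore dominates the old one. Adding stationary Gaussian noise whose spectrum is the difference produces the required law.

The new parameters satisfy $\ell\le\ell'\le8\ell$ and $1\le\nu'e^{D'/2}\le8$. By (1), $q'\ge1/4$. Thus $V'\lesssim V$ and $B'\lesssim B$, and it suffices to prove the lemma for the new parameters.

In either case we may now assume $D\ge D_*$ and $\nu\le e^{-D/16}$. Then $R\lesssim\tau\log(1/p)$, and (1) gives

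$$
\nu/q\le4e^{-D/16},\qquad R\le2\ell D^2,\qquad pR\le2\nu D^2.\tag{11}
$$

In particular, the factor $\nu/q$ absorbs any fixed power of $D$.

**Step 2: The filter noise.** Write $X^m_t=\sum_k\kappa_m(k)n_{t+k}+\zeta^m_t$. The noise covariance of $u$ is tridiagonal, with entries $\sigma^2(1+\alpha^2)$ and $-\sigma^2\alpha$. Applied to $\kappa_m$, it gives $1/D_m$ at $k=0$ and zero for $0<|k|<m$. Therefore

$$\operatorname{Cov}(\zeta^m_t,\zeta^{m'}_t)=1/D_{\max(m,m')}.$$

So $(\zeta^m_t)_m$ has the law of $(\beta(D_m)/D_m)_m$ for a standard Brownian motion $\beta$. We also have

$$D_m\asymp D(1-\alpha^m)\gtrsim\min(D,m/\ell),\qquad 0\le D-D_R\le2De^{-2D}\le1.$$

Put $\Upsilon=\log\nu+D_R/2+D_R\zeta^R_t$. Then $q_R:=\mathbb E\phi(\Upsilon)\asymp q$.

**Step 3: The response to one spike.** Let $\eta_\varnothing$ be the mean of $H_t$ when there are no spikes. Let $\eta(k)$ be its mean when the only spike is at $t+k$. We claim that

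$$
\eta_\varnothing\le\nu,\qquad \eta(k)\gtrsim q\ \ (|k|\le\ell/8),\qquad \eta(k)\lesssim q\,e^{-c\min(D,|k|/\ell)}\ \ (\text{all }k).\tag{12}
$$

The first bound follows from $\phi(a)\le e^a$.

For the second, let $|k|\le\ell/8$ and $m\ge\ell$. Concavity of $s\mapsto1-\alpha^{2s}$ gives

$$\kappa_m(k)\ge\alpha^{|k|}(1-|k|/m)\ge1-|k|/\tau-|k|/m\ge3/4.$$

Also $D_R(1-\kappa_R(k))\le2D|k|/\tau\le1/4$, because $k\ne0$ forces $\ell=\tau/D$. Harris's inequality, applied to the Brownian increments, now gives

$$\eta(k)\ge e^{-1/4}q_R\;\mathbb P\big(\beta(s)\ge-s/4\text{ for all }s\ge D_{\lceil\ell\rceil}\big).$$

This is $\gtrsim q$, since $D_{\lceil\ell\rceil}\gtrsim1$.

For the third bound, $\eta(k)\le q_R$ handles $|k|<\ell$, and (11) handles $|k|\ge R$. For $\ell\le|k|<R$, put $h=D_R(1-\kappa_R(k))$. Since $\kappa_R(k)\le\alpha^{|k|}$, we have $D_{|k|}\lesssim h\le D_R$. The filter of width $|k|$ does not see the spike, so

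$$H_t\le\phi(\Upsilon-h)\,\mathbf 1\{\zeta^{|k|}_t\ge1/2\}.$$

We split the expectation into two events.

- On $\{\zeta^R_t<1/4\}$, the gate requires $\zeta^{|k|}_t-\zeta^R_t\ge1/4$. This difference is independent of $\zeta^R_t$ and has variance at most $1/D_{|k|}$. The contribution is at most $q_Re^{-D_{|k|}/32}$.

- On $\{\zeta^R_t\ge1/4\}$, bound $\phi(\Upsilon-h)$ by $\phi(\Upsilon-h/4)$. Substitute $z=\zeta^R_t-d$, where $d=h/(4D_R)\le1/4$. For $z\ge1/4-d$, the ratio of Gaussian densities is $e^{-D_R(zd+d^2/2)}\le e^{-h/32}$. The contribution is at most $q_Re^{-h/32}$.

This proves (12). By (11), for every fixed $c>0$ we also have

$$\sum_{|k|\le5R}e^{-c\min(D,|k|/\ell)}\lesssim\ell.\tag{13}$$

**Step 4: Parts (a) and (b).** The filters are nonnegative, so $H_t$ is nondecreasing in every spike and $G_{ts}\ge0$. Also $G_{ts}=0$ for $|t-s|\ge R$. Put

$$\Theta_t=\sum_{|r-t|<R}\lambda_r,\qquad \Pi_t=\prod_{|r-t|<R}(1-\lambda_r).$$

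By (11), $\|\Theta_t\|_8\lesssim\nu D^2\lesssim qe^{-cD}$. Splitting according to whether another spike lies within the range of $H_t$ gives, for $|t-s|<R$,

$$\Pi_t\,\frac{\eta(s-t)-\eta_\varnothing}{q\ell}\le G_{ts}\le\frac{\eta(s-t)+\Theta_t}{q\ell}.$$

The upper bound, with (12) and (13), proves (a). For large $D_*$, the ratio $\eta_\varnothing/q$ is small and $\mathbb E\Pi_t\ge1-\mathbb E\Theta_t\ge3/4$. The lower bound then proves (b) with $b=\lfloor\ell/8\rfloor+1$.

**Step 5: Part (c).** Given $x$, the variables $H_t$ and $H_s$ are independent if $|t-s|\ge2R$. For the remaining $s$, we show that the $L^2$ norms of both $\mathbb E[H_t\mid x]\,\mathbb E[H_s\mid x]$ and $\mathbb E[H_tH_s\mid x]$ sum to $\lesssim\nu q\ell$.

Since $\mathbb E[H_t\mid x]\le\nu+\Theta_t$, the first sum is $\lesssim R\nu^2D^4\lesssim\nu q\ell$. For the second, split according to the number of spikes within distance $3R$ of $t$.

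- *At least two spikes.* The conditional probability has $L^2$ norm $\lesssim(pR)^2$. The contribution is $\lesssim R(pR)^2\lesssim\nu q\ell$, by (11).

- *One spike, at frame $r$.* Use Cauchy–Schwarz and $H^2\le H$. By (12) and (13), the contribution is $\lesssim p\sum_{r,s}\sqrt{\eta(r-t)\eta(r-s)}\lesssim pq\ell^2=\nu q\ell$.

- *No spikes.* Then $H_t\le\nu g(\sqrt{D_R}\,\zeta^R_t)$, with $g$ defined using $D_R$. Extend the noise to all integer times, and let $\zeta^\infty$ be the noise of the filter $\alpha^{|k|}$. It has covariance $\alpha^{|t-s|}/D$, and $\operatorname{Var}(\zeta^R_t-\zeta^\infty_t)=1/D_R-1/D\lesssim e^{-2D}/D$. The absolute correlation of $\zeta^R_t$ and $\zeta^R_s$ is thus at most $\alpha^{|t-s|}+Ce^{-D}$. Apply (2) and (3) with $M=q_R/\nu$, which is at least $e^{D/32}$ for large $D_*$. Each term is $\lesssim\nu^2Me^{-cD(1-\alpha^{|t-s|})}$. By (13), the sum is $\lesssim\nu q\ell$.

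Dividing by $(q\ell)^2$ gives $p/q\le V$. This proves Lemma 2. ∎

### Mean and variance of the second stage

Consider one trial. For each neuron, write $Y_k-\mathbb EY_k=P_k+E_k$, where $P_k=\mathbb E[Y_k\mid x]-\mathbb EY_k$. Then

$$\gamma_{kv}:=\partial_{x_v}P_k=\lambda_v(1-\lambda_v)\sum_{t\in\text{bin }k}\ \sum_{s\in v}G_{ts}\ge0.$$

Lemma 2(a) gives

$$\sum_k\|\gamma_{kv}\|_4\lesssim pW,\qquad \sum_v\|\gamma_{kv}\|_4\lesssim p\bar B.\tag{14}$$

The Poincaré inequality and Lemma 2(c) now yield

$$
\|P_k\|_4^2\lesssim\sum_v\|\gamma_{kv}\|_4^2\lesssim p^2W\bar B\le V\bar B,\qquad \sum_{k'}\|\operatorname{Cov}(E_k,E_{k'}\mid x)\|_2\lesssim V\bar B.\tag{15}
$$

Let $\Xi=\sum_k(P^i_k+E^i_k)(P^j_k+E^j_k)$. Given $\mathbf x$, the vectors $E^i$ and $E^j$ are centered and independent. The following bounds use only $\Sigma_{ii},\Sigma_{jj}\in[1/K,K]$ from Assumption (1), so they hold for all $\rho\in(-1,1)$.

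**Bounding the slope.** We have $\mathbb E\Xi=\sum_k\mathbb EP^i_kP^j_k$, which vanishes at $\rho=0$. By Price's formula,

$$\partial_{\Sigma_{ij}}\mathbb E\Xi=\sum_{k,v}\mathbb E\,\gamma^i_{kv}\gamma^j_{kv}.\tag{16}$$

By (14), this is $\lesssim TWp_ip_j$.

For the reverse bound, call a window *good* if its $\max(b_i,b_j)$-neighborhood lies within one bin and within $(R,T-R]$ for both neurons. With $C_1$ and then $C_0$ sufficiently large, at least half of the windows are good.

For a good window $v$ in bin $k$, Lemma 2(b) gives $\gamma_{kv}\gtrsim W\lambda_v(1-\lambda_v)\bar\Pi_v$. Here $\bar\Pi_v\in[0,1]$ is an average of variables $\Pi_t$, so $\mathbb E\bar\Pi_v\ge3/4$ and $\mathbb E\bar\Pi^i_v\bar\Pi^j_v\ge1/2$. Put

$$X=\frac{\lambda^i_v(1-\lambda^i_v)\,\lambda^j_v(1-\lambda^j_v)}{p_ip_j}.$$

Cauchy–Schwarz gives $\mathbb E[X\bar\Pi^i_v\bar\Pi^j_v]\ge1/(4\,\mathbb EX^{-1})\gtrsim1$. Every term of (16) is nonnegative, so

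$$\partial_\rho\mathbb E\Xi\asymp TWp_ip_j.\tag{17}$$

**Bounding the variance.** There are $\lesssim T/\bar B$ bins. Condition on $\mathbf x$ and apply (15). Each of $\sum_kE^i_kE^j_k$, $\sum_kP^i_kE^j_k$ and $\sum_kE^i_kP^j_k$ then has second moment $\lesssim T\bar BV_iV_j$.

For $\sum_kP^i_kP^j_k$, apply the Poincaré inequality to $(x^i,x^j)$, whose covariance is $\preceq2K\mathbf I$. By (14) and (15), the derivatives in $x^i$ contribute

$$\sum_v\mathbb E\Big(\sum_k\gamma^i_{kv}P^j_k\Big)^2\lesssim\frac TW(p_iW)^2V_j\bar B\le T\bar BV_iV_j.$$

The derivatives in $x^j$ obey the same bound. Therefore

$$\operatorname{Var}\Xi\lesssim T\bar BV_iV_j.\tag{18}$$

### Proof of the lower bound in Theorem 1

Neither the centering constants in $\Xi$ nor the added noise depend on $\rho$. The Cramér–Rao inequality, with (17) and (18), gives

$$I_{ij}\gtrsim L\,\frac{(TWp_ip_j)^2}{T\bar BV_iV_j}\asymp J_{ij}.$$

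Together with Appendix 1, this proves Theorem 1. ∎

### Proof of Theorem 2

**(a)** The quantity $TWp_ip_jS$ is the average, over pairs of trials $l<l'$, of

$$\tfrac12\sum_k(Y^i_{kl}-Y^i_{kl'})(Y^j_{kl}-Y^j_{kl'}).$$

After centering each $Y$, this kernel is half of a signed sum of four terms. Two have the law of $\Xi$, and two have the law of $\Xi$ at $\rho=0$. Its mean is therefore $\mathbb E\Xi$, and its variance obeys the bound in (18).

A U-statistic of order two has variance at most $2/L$ times that of its kernel (Hoeffding, 1948). Hence $\operatorname{Var}S\lesssim1/J_{ij}$. The claims about $\psi$ follow from (17) and the vanishing of $\mathbb E\Xi$ at $\rho=0$.

**(b)** By (a), $|\hat\rho-\rho|\lesssim|S-\psi(\rho)|$. Also $|\hat\rho-\rho|\le2$. This proves the first claim.

For the second, write $x^j_v=\sqrt{\Sigma_{jj}}\,\tilde x^j_v$, and likewise for neuron $i$. Interpolate linearly between the true and the assumed drives and standard deviations. The bounds of the assumptions hold along this path, and each log-odds changes at speed $\lesssim\delta(1+|\tilde x_v|)$.

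In the linear branch, $G_{ts}$ does not change. In the nonlinear branch, $|\partial G_{ts}/\partial\lambda_r|\le1/(q\ell)$, so $G_{ts}$ changes at speed

$$\lesssim\frac{\delta}{q\ell}\,\mathbf 1\{|t-s|<R\}\sum_{|r-t|<R}\lambda_r(1+|\tilde x_r|),$$

where $\tilde x_r$ is the value in the window containing $r$. By (11), the $L^8$ norms of these speeds have row and column sums $\lesssim\delta$.

The derivative of $\gamma_{kv}$ along the path therefore satisfies (14) with an extra factor $\delta$. By (16), the assumed calibration curve $\tilde\psi$ satisfies $|\tilde\psi'-\psi'|\lesssim\delta$. Both curves vanish at zero, so $|\tilde\psi(\rho)-\psi(\rho)|\lesssim\delta|\rho|$. Since $\tilde\psi'\asymp1$,

$$|\hat\rho-\rho|\lesssim|S-\psi(\rho)|+\delta|\rho|.$$

**(c)** Throughout the stated range, Assumption (1) holds with $2K$ in place of $K$, and we take $C_0$ large enough for that constant too. By Appendix 1, the information is $\lesssim J_{ij}$ on an interval of values of $\rho$ whose length is $\asymp1$. The van Trees inequality gives the risk bound.

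For two values $\rho,\rho'$ in this interval, integrating the derivative of the square-root density gives

$$\big\|\sqrt{f_\rho}-\sqrt{f_{\rho'}}\big\|_{L^2}\lesssim|\rho-\rho'|\sqrt{J_{ij}}.$$

The left side bounds the total variation distance. That distance is therefore below $1/2$ when $|\rho-\rho'|<cJ_{ij}^{-1/2}$, and the two error probabilities of any test then sum to more than $1/2$. ∎
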